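\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\D}{\mathcal{D}}

\title{On comparison of experts: a proof by a third forecaster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two experts give probabilistic forecasts for an infinite sequence of binary outcomes, and a test either names one of them as better informed or abstains. Kavaler and Smorodinsky showed that, up to events that both experts consider null, their derivative test is the only test that is error-free and reasonable. Their proof first establishes that the likelihood ratio converges almost surely.

We give a short, self-contained proof that dispenses with this step. Both properties of the derivative test follow from one elementary bound, applied once to the rival expert and once to a fictitious third forecaster. We use no differentiation theorem, no martingale convergence theorem and no Radon--Nikodym derivative.

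\medskip
\noindent\emph{Keywords:} forecasting; expert testing; likelihood ratio.
\end{abstract}

\section{Introduction}

A tester who follows two competing forecasters would like to learn which of them is better informed. Kavaler and Smorodinsky \cite{KS}, henceforth KS, treat this problem axiomatically. Their tests see only the outcomes and the forecasts actually made, may abstain, and are held to three requirements.

\textbf{Anonymity} -- Exchanging the experts reverses the verdict.

\textbf{Error-free} -- Each expert assigns probability zero to his rival being chosen.

\textbf{Reasonable} -- If an expert gives positive probability to an event that his rival rules out, then he gives positive probability to being chosen within that event.

The main theorem of KS says that essentially one test meets these requirements. This is the \emph{derivative test}, which chooses an expert when the likelihood of the data under his rival's forecasts becomes negligible relative to the likelihood under his own.

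\subsection{Results}

We reprove this characterization in full. Theorem~\ref{thm:exist} is the existence half and Theorem~\ref{thm:unique} is the uniqueness half; our theorems carry the same numbers as those of KS. Forecasts may depend on the whole history, including the rival's forecasts, and may give an outcome probability zero.

The proof has one lemma: every forecaster is almost sure that a given competitor will outdo his likelihood by at most a bounded factor. When the competitor is the other expert, this says that the derivative test is error-free. The same lemma also shows that the test is reasonable. Given an event that expert $1$ rules out, we write down a third forecaster who outdoes expert $1$ on that event by a factor tending to infinity. Expert $0$ is almost sure to keep up with the third forecaster, and hence to leave expert $1$ behind if the event occurs.

KS also prove a stronger form of uniqueness: a reasonable \emph{tail} test that is not equivalent to the derivative test errs, for suitable pairs of experts, with probability arbitrarily close to one. Section~\ref{sec:tail} proves this without their appeal to L\'evy's upward theorem.

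\subsection{Related literature}

Tests involving several experts were studied by Al-Najjar and Weinstein \cite{AW} and by Feinberg and Stewart \cite{FS}. The model and all four theorems below are due to KS.

The proof in KS develops the differentiation of one measure with respect to another. It derives two inequalities between the measures on sets where the lower or upper derivative is controlled (their Lemma~1). It plays these against each other over all rational intervals to obtain almost sure convergence of the likelihood ratio (their Lemma~2). It then deduces reasonableness from a further decomposition over rational thresholds. The companion paper \cite{KS2} relies on the same lemmas. Alternatively, one can quote the description of the Lebesgue decomposition by the limiting likelihood ratio \cite[Section~4.3]{Durrett}, a connection that KS note in their Remark~1. That route leaves the work to the martingale convergence and Radon--Nikodym theorems. Our proof needs none of these steps. From the analysis in KS it keeps only the two elementary facts about cylinders recalled in Section~\ref{sec:model}. Our uniqueness argument is theirs, arranged so that no cases arise.

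The ingredients are classical. Ville \cite{Ville} showed that an event is null exactly when some nonnegative martingale is unbounded on it; see \cite{BS} for an account. Our lemma and our third forecaster are the standard arguments for the two directions of his theorem, and we give both in full. Vovk \cite[Section~6]{Vovk} uses Ville's theorem to study absolute continuity and singularity. In real analysis, a maximal inequality and regularity are likewise combined to show that a singular measure has derivative zero almost everywhere \cite[Chapter~7]{Rudin}.

Comparison with an auxiliary measure is also familiar from Levin's criterion for algorithmic randomness \cite{Levin}. In that field the counterpart of Theorem~\ref{thm:exist} is known: for computable $P$ and $Q$, a $P$-random sequence fails to be $Q$-random exactly when $Q/P$ tends to zero along it. See Takahashi \cite[Lemma~4.1]{Takahashi}, who credits it to earlier work and whose proof uses martingale convergence, and the related results of Bienvenu and Merkle \cite{BM}. What we add is the observation that Ville's two arguments, each applied to a different expert, give the theorem of KS directly.

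\section{Model}\label{sec:model}

Let $\Omega=\{0,1\}$.\footnote{The proofs apply without change to any larger finite set of outcomes.} For $\omega\in\Omega^\infty$ and $t\ge1$, the \emph{cylinder} $\omega^t$ is the set of sequences that agree with $\omega$ in the first $t$ periods. A set is \emph{open} if it is a union of cylinders. All measures are defined on the $\sigma$-algebra generated by the cylinders.

A \emph{forecasting strategy} assigns an element of $\Delta(\Omega)$ to each finite history of outcomes and pairs of forecasts. Write $F$ for the set of strategies. A pair $f=(f_0,f_1)\in F\times F$ and a realization $\omega$ determine the \emph{play path} $h(\omega,f)$, which lists the outcome and the two forecasts of every period. Its first $t$ entries, denoted $h^t$, depend on $\omega$ only through $\omega_1,\dots,\omega_t$. The pair induces two probability measures by
\begin{equation}\label{eq:P}
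P_i^f(\omega^t)=\prod_{n=1}^{t}f_i(h^{n-1})[\omega_n],\qquad i\in\{0,1\}.
\end{equation}
When $f$ is fixed we write $P_i$ for $P_i^f$.

We use two basic facts.
\begin{itemize}
\item[(a)] The maximal members of any family of cylinders are pairwise disjoint and have the same union as the family. Indeed, two cylinders are nested or disjoint, and each is contained in only finitely many others.
\item[(b)] For measurable $A$, $\;P_i(A)=\inf\{P_i(U): U\supseteq A,\ U\text{ open}\}$. This is the outer measure formula by which \eqref{eq:P} is extended from cylinders to measurable sets \cite[Section~3]{Billingsley}.
\end{itemize}

\subsection{Comparison test}

A \emph{test} is a map $T\colon\Omega^\infty\times F\times F\to\{0,\frac12,1\}$ that is measurable in $\omega$. The verdict $i\in\{0,1\}$ chooses expert $i$, and $\frac12$ is an abstention. For fixed $f$ we abbreviate $\{\omega:T(\omega,f)=i\}$ to $\{T=i\}$.

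\begin{defn}
$T$ is \emph{anonymous} if $T(\omega,f_0,f_1)=1-T(\omega,f_1,f_0)$ always holds.\footnote{It is understood that experts who exchange places still tell their own past forecasts from their rival's, so that the exchange merely swaps the two sequences of forecasts. This convention matters only for anonymity.} It is \emph{non-counterfactual} if $T(\omega,f)$ is a function of $h(\omega,f)$.
\end{defn}

\subsection{Desired properties}

\begin{defn}
$T$ is \emph{error-free at $f$} if $P_{1-i}(\{T=i\})=0$ for $i=0,1$. It is \emph{error-free} if it is error-free at every $f$.
\end{defn}

\begin{defn}
$T$ is \emph{reasonable} if, for every $f$, every $i\in\{0,1\}$ and every measurable $A$,
\[
P_i(A)>0\ \text{ and }\ P_{1-i}(A)=0\quad\Longrightarrow\quad P_i(A\cap\{T=i\})>0 .
\]
\end{defn}

\section{The derivative test}

The derivative test $\D$ of KS chooses expert $i$ when the derivative of $f_{1-i}$ with respect to $f_i$ exists and vanishes. Written out, this means that for $i\in\{0,1\}$,
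\begin{equation}\label{eq:D}
\D(\omega,f)=i\quad\Longleftrightarrow\quad P_i(\omega^t)>0\text{ for all }t\ \text{ and }\ \frac{P_{1-i}(\omega^t)}{P_i(\omega^t)}\longrightarrow0 .
\end{equation}
The conditions for $i=0$ and $i=1$ exclude each other, and $\D=\frac12$ when neither holds. By \eqref{eq:P} and the symmetry of \eqref{eq:D}, the test is non-counterfactual and anonymous.

Our only lemma is a form of Ville's inequality.

\begin{lem}\label{lem}
Let $P$ and $R$ be finite measures on $\Omega^\infty$. For $P$-almost every $\omega$ there is a positive integer $K$ such that
\[
R(\omega^t)<K\,P(\omega^t)\quad\text{for all }t .
\]
\end{lem}

\begin{proof}
Let $V_K$ be the union of all cylinders $C$ with $R(C)\ge KP(C)$. Summing over the maximal such cylinders gives $KP(V_K)\le R(V_K)\le R(\Omega^\infty)$. The conclusion fails exactly on $\bigcap_K V_K$, which is therefore $P$-null.
\end{proof}

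\subsection{$\D$ is error-free and reasonable}

\begin{thm}\label{thm:exist}
$\D$ is reasonable and error-free.
\end{thm}

\begin{proof}
Fix $f$. By symmetry it suffices to check both definitions for $i=0$.

\textbf{Part 1 -- $\D$ is reasonable.} Let $P_1(A)=0$. By (b), there are open sets $U_k\supseteq A$ with $P_1(U_k)\le2^{-k}$. The third forecaster is the finite measure
\[
R(B)=\sum_{k\ge1}P_1(B\cap U_k).
\]
By Lemma~\ref{lem}, for $P_0$-almost every $\omega\in A$ there is a $K$ with $R(\omega^t)<KP_0(\omega^t)$ for all $t$; in particular, $P_0(\omega^t)>0$ for all $t$. Fix such an $\omega$ and any $m\ge1$. For all large $t$, the cylinder $\omega^t$ lies inside each of $U_1,\dots,U_m$, and so
\begin{equation}\label{eq:key}
m\,P_1(\omega^t)\;\le\;R(\omega^t)\;<\;K\,P_0(\omega^t).
\end{equation}
Since $K$ does not depend on $m$, we get $P_1(\omega^t)/P_0(\omega^t)\to0$. Hence $P_0(A\cap\{\D=0\})=P_0(A)$.

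\textbf{Part 2 -- $\D$ is error-free.} By Lemma~\ref{lem}, for $P_1$-almost every $\omega$ there is a $K$ with $P_0(\omega^t)<KP_1(\omega^t)$ for all $t$. At such an $\omega$ the ratio $P_1(\omega^t)/P_0(\omega^t)$ exceeds $1/K$ whenever it is defined. Hence $P_1(\{\D=0\})=0$.
\end{proof}

\subsection{The uniqueness of $\D$}

\begin{defn}
Write $T\sim_f S$ if $\{\omega:T(\omega,f)\ne S(\omega,f)\}$ is null under both $P_0^f$ and $P_1^f$. The tests are \emph{equivalent}, written $T\sim S$, if $T\sim_f S$ for every $f$.
\end{defn}

\begin{thm}\label{thm:unique}
Let $T$ be a reasonable test. If $T$ is error-free at $f$, then $T\sim_f\D$. In particular, if $T\nsim\D$ then $T$ is not error-free.
\end{thm}

\begin{proof}
For $i\in\{0,1\}$ let $N=\{T=i\}\setminus\{\D=i\}$. Since $T$ is error-free at $f$, we have $P_{1-i}(N)=0$. Since $\D$ is reasonable and $N\cap\{\D=i\}$ is empty, $P_i(N)=0$ as well. Both tests are reasonable and error-free at $f$, so the same argument applies to $\{\D=i\}\setminus\{T=i\}$. These four sets cover $\{T\ne\D\}$, because of two different verdicts at least one is not an abstention.
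\end{proof}

Conversely, both properties pass to equivalent tests, as they involve only probabilities under $P_0$ and $P_1$. Thus \emph{a test is error-free and reasonable if and only if it is equivalent to $\D$}, and the characterization is complete. KS state Theorem~\ref{thm:unique} for anonymous, non-counterfactual $T$; the proof uses neither assumption.

\section{Tail tests}\label{sec:tail}

We turn to the stronger form of uniqueness, which concerns tests that disregard any initial stretch of play in which neither expert was refuted.

\begin{defn}
Two play paths \emph{eventually coincide} if, for some $m\ge1$, they agree in all periods after $m$, and on each path both experts gave positive probability to the realized outcome in each of the periods $1,\dots,m$. A \emph{tail test} gives the same verdict at $(\omega,f)$ and $(\tilde\omega,\tilde f)$ whenever their play paths eventually coincide.
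\end{defn}

\begin{thm}
$\D$ is a tail test.
\end{thm}

\begin{proof}
Suppose the play paths of $(\omega,f)$ and $(\tilde\omega,\tilde f)$ eventually coincide. By \eqref{eq:P}, there are constants $c_0,c_1>0$ with $P_i^{\tilde f}(\tilde\omega^t)=c_iP_i^f(\omega^t)$ for all $t\ge m$, and all these probabilities are positive for $t\le m$. So condition \eqref{eq:D} holds on one path exactly when it holds on the other.
\end{proof}

In the next proof the modified pair of experts is that of KS. The difference is that fact (b), rather than L\'evy's theorem, supplies the cylinder on which the error concentrates.

\begin{thm}
Let $T$ be a reasonable tail test with $T\nsim\D$. For every $0<\epsilon<1$ there are a pair $\hat f$ and an $i\in\{0,1\}$ such that
\[
P^{\hat f}_{1-i}\bigl(\{T(\cdot,\hat f)=i\}\bigr)>1-\epsilon .
\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:unique}, $T$ errs at some $f$. Say $E=\{T(\cdot,f)=0\}$ has $P_1(E)>0$; the other case is symmetric. By (b), there is an open $U\supseteq E$ with $P_1(E)>(1-\epsilon)P_1(U)$. By (a), $U$ is a disjoint union of cylinders, so one of them, $C=\tilde\omega^m$, satisfies
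\[
P_1(E\cap C)>(1-\epsilon)P_1(C).
\]
In particular $P_1(C)\ge P_1(E\cap C)>0$. Also $P_0(C)>0$, for otherwise reasonableness would force $T=1$ somewhere on $E\cap C$.

Define $\hat f$ as follows. In each period $t\le m$, both experts give probability one to $\tilde\omega_t$. In every later period, each expert announces what he would have announced under $f$ after the same outcomes. By \eqref{eq:P}, $P_1^{\hat f}=P_1(\,\cdot\mid C)$. For $\omega\in C$ the paths $h(\omega,f)$ and $h(\omega,\hat f)$ eventually coincide, since $P_0(C)$ and $P_1(C)$ are positive. Therefore $T(\cdot,\hat f)=0$ on $E\cap C$, and
\[
P_1^{\hat f}\bigl(\{T(\cdot,\hat f)=0\}\bigr)\ge P_1(E\mid C)>1-\epsilon. \qedhere
\]
\end{proof}

\section{Summary}

The derivative test asks only whether a likelihood ratio tends to zero. To characterize it, one need not know that the ratio converges elsewhere, and we have neither used nor reproved that fact. Almost sure boundedness is enough. Against the rival expert it shows that the test is error-free, and against the third forecaster it gives \eqref{eq:key}, which shows that the test is reasonable. Uniqueness then follows from the definitions.

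\end{document}
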